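# A Short Proof of the Cheeger-Type Lower Bound for Graphs with Signed Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian matrices with weights of both signs arise as dual certificates for exact inference in graphs. Bello, Ke and Honorio bounded their algebraic connectivity from below by the Cheeger constant of the positive edges and the minimum cut of the negative edges. In this note, we give a short, self-contained proof of that bound, with the same constants. It applies the two-term arithmetic–geometric mean (AM–GM) inequality once to each edge and then telescopes one sum. The classical Cheeger inequality is not assumed, and follows as a special case. Finally, the same argument replaces the minimum cut by a single node degree and gives Mohar's sharper form of the Cheeger term.

## 1 Introduction

Many problems in structured prediction and community detection ask for the binary labels of the nodes of a graph, given noisy observations of its edges. To show that a convex relaxation recovers the labels exactly, one often builds a Laplacian matrix from the dual variables and proves that it is positive definite on the vectors orthogonal to the constants. For nonnegative weights, the usual tool is the discrete Cheeger inequality (Dodziuk 1984, Alon 1986, Mohar 1989).

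For the degree-4 sum-of-squares relaxation, Bello, Ke and Honorio (2021) found that some of the weights are negative. Their Theorem 1 extends the Cheeger inequality to that case. Its proof rounds an eigenvector with two different random thresholds, one for each sign. Ke and Honorio (2021) gave a variant normalized by degrees. By other methods, Jarret (2018) treated negative edges by routing them along positive paths, while Agbanusi, Bronski and Kielty (2020) used moments of the weights.

Since the signed bound contains the hard direction of the Cheeger inequality, a new proof should also be compared with the short proofs of that result. These combine level sets with a Cauchy–Schwarz inequality over all edges; see, e.g., the first proof in Chung (2010), Trevisan (2011), Lee (2013, Lemma 2.1), and Bandeira, Singer and Strohmer (2026).

**Contributions.** We bound the contribution of each edge from below by a sum of two terms, one for each endpoint. A single use of AM–GM then replaces three steps of the classical argument: the reduction to a nonnegative vector, the Cauchy–Schwarz inequality, and the estimate of the extra factor that Cauchy–Schwarz produces. The negative edges take one line. No eigenvector, random variable or integral is needed.

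We emphasize that the ingredients are known. Centering at a median, squaring, and telescoping over sweep cuts come from the classical proofs, and the signed square $a|a|$ is implicit in Trevisan's threshold distribution. Using AM–GM with unequal coefficients at the two ends of an edge comes from the analysis of the Margulis expanders by Gabber and Galil (1981) and Jimbo and Maruoka (1987); see Hoory, Linial and Wigderson (2006, Section 8). Hayes (2006) gives a related spectral bound from edge orientations. Our contribution is the combination: the test vector itself orients the edges, and one inequality covers all sign patterns of their endpoints.

## 2 Preliminaries

We first fix the notation. We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm.

A *signed weighted graph* $H$ on $[m]$, with $m\ge2$, is given by a real symmetric matrix $\mathbf W$ with zero diagonal. Its Laplacian is $\mathbf L^H=\operatorname{diag}(\mathbf W\mathbf 1)-\mathbf W$, so that

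$$
\mathbf v^\top\mathbf L^H\mathbf v=\sum_{i<j}W_{i,j}(v_j-v_i)^2 .
$$

The subgraphs $H^+$ and $H^-$ have node set $[m]$ and weights $W^+_{i,j}=\max(W_{i,j},0)$ and $W^-_{i,j}=\min(W_{i,j},0)$. For $T\subseteq[m]$, let $\omega^\pm(\partial T)=\sum_{i\in T,\,j\notin T}W^\pm_{i,j}$.

**Definition 1 (Cuts and degrees).** The Cheeger constant of $H^+$ and the minimum cut of $H^-$ are

$$
\phi=\min_{0<|T|\le m/2}\frac{\omega^+(\partial T)}{|T|},
\qquad
\operatorname{mincut}(H^-)=\min_{0<|T|<m}\omega^-(\partial T).
$$

The largest degrees of the two subgraphs, in absolute value, are

$$
\Delta=\max_i\sum_jW^+_{i,j},
\qquad
\delta=\max_i\sum_j|W^-_{i,j}|.
$$

If $\Delta=0$, then $\phi=0$, and we read $\phi/\Delta$ and $\phi^2/\Delta$ as zero.

**Problem definition.** We seek a lower bound on the algebraic connectivity

$$
\lambda_2(\mathbf L^H)=\min\{\mathbf v^\top\mathbf L^H\mathbf v:\ \mathbf v\perp\mathbf 1,\ \|\mathbf v\|=1\}.
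$$

**Remark 1.** This is the quantity used by Bello, Ke and Honorio, and it can be negative. By the Courant–Fischer theorem, it is at most the second smallest eigenvalue of $\mathbf L^H$. Hence the bounds below hold under either meaning of $\lambda_2$.

## 3 On the Algebraic Connectivity of Signed Graphs

### 3.1 An Inequality for a Single Edge

A Laplacian with nonnegative weights is positive semidefinite because $2ab\le a^2+b^2$ on each edge. To obtain a spectral gap, we raise the coefficient of the endpoint nearer to zero and lower that of the other endpoint.

**Lemma 1.** *Let $t,c\ge0$ satisfy $(1+c)^2\ge1+t^2$. Then, for all $a,b\in\mathbb R$,*

$$
(b-a)^2\ \ge\ t\,\bigl(b|b|-a|a|\bigr)-c\,(a^2+b^2).
$$

The proofs of this lemma and of the next theorem are in Appendix A.

### 3.2 The Cheeger-Type Lower Bound

When Lemma 1 is summed over the positive edges, the first term on the right is controlled by $\phi$ and the second by $\Delta$. This gives the main result.

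**Theorem 1.** *Every signed weighted graph $H$ satisfies*

$$
\lambda_2(\mathbf L^H)\ \ge\ \frac{\phi^2}{2\Delta}-2\delta\ \ge\ \frac{\phi^2}{2\Delta}+2\operatorname{mincut}(H^-).
$$

The inequality between the outer terms is Theorem 1 of Bello, Ke and Honorio (2021). The coefficient of $\delta$ cannot be lowered, since two nodes joined by a negative edge give equality throughout.

## 4 Example

The following graph shows that the two bounds in Theorem 1 can have opposite signs. Let $m\ge4$ be even. In the complete graph on $m$ nodes, give weight $-1$ to the edges of a perfect matching and weight $+1$ to all other edges.

A set of $k\le m/2$ nodes has positive boundary weight at least $k(m-k-1)$, with equality when it contains no matched pair. Thus,

$$
\phi=\frac m2-1,\qquad \Delta=m-2,\qquad \delta=1,\qquad \operatorname{mincut}(H^-)=-\frac m2 .
$$

The bound with the minimum cut is $(m-2)/8-m$, which is always negative. The bound with $\delta$ is $(m-18)/8$, which is positive for $m\ge20$. The true value is $m-4$, because $\mathbf L^H$ is the Laplacian of the complete graph minus twice that of the matching.

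## 5 Concluding Remarks

We proved the signed Cheeger-type bound from one AM–GM inequality per edge and one telescoping sum. Appendix B compares this argument with earlier ones. Appendix C shows that it also yields Mohar's refinement and the variant of Ke and Honorio (2021).

---

# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Lemma 1

The claim rearranges to $pa^2+qb^2\ge2ab$, where

$$
p=1+c+t\operatorname{sign}(a),\qquad q=1+c-t\operatorname{sign}(b).
$$

Both coefficients are positive because $1+c>t$, so we may assume $ab>0$. Then $pq=(1+c)^2-t^2\ge1$, and AM–GM gives $pa^2+qb^2\ge2\sqrt{pq}\,ab\ge2ab$. ∎

### A.2 Proof of Theorem 1

Let $\mathbf v\perp\mathbf 1$ be a unit vector, and number the nodes so that $v_1\le\dots\le v_m$. Put

$$
r=\lceil m/2\rceil,\qquad u_i=v_i-v_r,\qquad g_i=u_i|u_i|.
$$

Then $g_1\le\dots\le g_m$ and $g_r=0$, while $\|\mathbf u\|^2=1+mv_r^2\ge1$.

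**Telescoping.** We have

$$
\begin{aligned}
\sum_{i<j}W^+_{i,j}(g_j-g_i)
&=\sum_{k=1}^{m-1}\omega^+(\partial[k])\,(g_{k+1}-g_k)\\
&\ge\phi\sum_{k=1}^{m-1}\min(k,m-k)\,(g_{k+1}-g_k)
=\phi\sum_i|g_i-g_r|=\phi\|\mathbf u\|^2 .
\end{aligned}
\tag{1}
$$

The first two equalities count occurrences of the gap $g_{k+1}-g_k$. It occurs in $g_j-g_i$ exactly when $i\le k<j$. It occurs in $|g_i-g_r|$ for $k$ values of $i$ if $k<r$, and for $m-k$ values if $k\ge r$; in both cases this number is $\min(k,m-k)$.

**Summing over the edges.** On each positive edge $i<j$, apply Lemma 1 to $(a,b)=(u_i,u_j)$ with $t=\phi/\Delta$ and $c=t^2/2$. On each negative edge, use $(v_j-v_i)^2\le2(v_i^2+v_j^2)$. Since $u_j-u_i=v_j-v_i$, eq. (1) and the definitions of $\Delta$ and $\delta$ give

$$
\begin{aligned}
\mathbf v^\top\mathbf L^H\mathbf v
&\ge\sum_{i<j}W^+_{i,j}\bigl[t(g_j-g_i)-c(u_i^2+u_j^2)\bigr]-2\sum_{i<j}|W^-_{i,j}|(v_i^2+v_j^2)\\
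&\ge(t\phi-c\Delta)\|\mathbf u\|^2-2\delta
\ =\ \frac{\phi^2}{2\Delta}\|\mathbf u\|^2-2\delta
\ \ge\ \frac{\phi^2}{2\Delta}-2\delta .
\end{aligned}
\tag{2}
$$

Finally, a node that attains $\delta$ defines a cut of $H^-$ of weight $-\delta$, so $-\delta\ge\operatorname{mincut}(H^-)$. ∎

## B Further Discussion on Theorem 1

**The classical route.** The shortest earlier route that we know is to prove the Cheeger inequality for $H^+$ and then subtract the standard bound $2\delta$ on the largest Laplacian eigenvalue for the weights $|W^-_{i,j}|$ (cf. Anderson and Morley 1985). That route also gives the bound with $\delta$, so this strengthening is an easy observation.

The saving is in the Cheeger part. After centering, the classical proof splits the vector into its positive and negative parts and shows that one of them has no larger Rayleigh quotient. It then proves an analogue of eq. (1), factors the differences of squares, applies Cauchy–Schwarz, and estimates the second factor. Trevisan's version avoids the split by proving $\bigl|b|b|-a|a|\bigr|\le|b-a|(|a|+|b|)$, but it still needs the last two steps. Appendix A keeps the centering and eq. (1), and Lemma 1 replaces the remaining steps.

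**The role of the median.** The February 2021 arXiv version of Bello, Ke and Honorio's proof centers the eigenvector at its smallest entry. The resulting level sets $T$ may have more than $m/2$ nodes, and then $\omega^+(\partial T)/|T|$ can be smaller than $\phi$. For instance, take the complete graph with $m\ge3$ and the eigenvector $(1-m,1,\dots,1)$. The only nontrivial level set has ratio $1$, whereas $\phi=\lceil m/2\rceil$. Centering at a median avoids this gap, because eq. (1) always uses the smaller side of a cut.

## C A Sharper Bound with Node Weights

This section is not needed for Theorem 1. Fix node weights $\pi_1,\dots,\pi_m>0$, write $\pi(T)=\sum_{i\in T}\pi_i$ and $\pi_{\min}=\min_i\pi_i$, and define

$$
\phi_\pi=\min_{0<\pi(T)\le\pi([m])/2}\frac{\omega^+(\partial T)}{\pi(T)},
\qquad
\Delta_\pi=\max_i\frac1{\pi_i}\sum_jW^+_{i,j}.
$$

Since $\omega^+(\partial T)\le\Delta_\pi\,\pi(T)$, we have $\phi_\pi\le\Delta_\pi$.

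**Proposition 1.** *Every signed weighted graph $H$ satisfies*

$$
\lambda_2(\mathbf L^H)\ \ge\ \pi_{\min}\Bigl(\Delta_\pi-\sqrt{\Delta_\pi^2-\phi_\pi^2}\Bigr)-2\delta .
$$

*Proof.* Follow Appendix A.2, now taking $r$ to be the least index with $\pi([r])\ge\pi([m])/2$. Put $N=\sum_i\pi_iu_i^2$, so that $N\ge\pi_{\min}$.

The weight $\omega^+(\partial[k])$ is at least $\phi_\pi\,\pi([k])$ for $k<r$, and at least $\phi_\pi\,\pi([m]\setminus[k])$ for $k\ge r$. Hence the count in eq. (1) gives $\sum_{i<j}W^+_{i,j}(g_j-g_i)\ge\phi_\pi N$. Also, $\sum_{i<j}W^+_{i,j}(u_i^2+u_j^2)\le\Delta_\pi N$.

For $\theta\ge0$, Lemma 1 applies with $t=\sinh\theta$ and $c=\cosh\theta-1$. The first line of eq. (2) then yields

$$
\mathbf v^\top\mathbf L^H\mathbf v\ \ge\ \Bigl(\Delta_\pi-\tfrac12(\Delta_\pi-\phi_\pi)e^{\theta}-\tfrac12(\Delta_\pi+\phi_\pi)e^{-\theta}\Bigr)N-2\delta .
$$

The supremum of the coefficient of $N$ over $\theta\ge0$ is $\Delta_\pi-\sqrt{\Delta_\pi^2-\phi_\pi^2}$. It is nonnegative, so $N\ge\pi_{\min}$ finishes the proof. ∎

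With $\pi_i=1$ and no negative edges, Proposition 1 is the weighted form of the inequality of Mohar (1989). When $H^+$ has no isolated node, one may instead take $\pi_i=\sum_jW^+_{i,j}$, so that $\Delta_\pi=1$. Since $1-\sqrt{1-\phi_\pi^2}\ge\phi_\pi^2/2$ and $-\delta\ge\operatorname{mincut}(H^-)$, this choice gives Theorem 1 of Ke and Honorio (2021).
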